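# A FINITE COMPOSITION THEOREM FOR STABLE SET POLYTOPES AND $\mathcal L$-PERFECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is $\mathcal L$-perfect if the inequalities of the family $\mathcal L$ describe its stable set polytope. Galluccio, Gentile and Ventura showed how such a description passes through the gear composition, which attaches one fixed graph along two cliques. We consider arbitrary graphs attached along any fixed number of node sets. We prove that the pieces fall into finitely many computable types, and that these types decide whether the composed graph is $\mathcal L$-perfect. This holds for every family whose tight stable sets are definable in monadic second-order logic, such as the clique, odd hole and odd wheel inequalities. It also holds for the rank inequalities, and for the family of all inequalities with integer coefficients below a fixed bound, provided that no large induced complete bipartite graph crosses a cut of the composition.

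It follows that $t$-perfect, $h$-perfect and rank-perfect graphs of bounded treewidth can be recognized in linear time. For a class generated by finitely many pieces and composition rules, under the same proviso, it is decidable whether one of these families gives a complete description. If the facets of such a class have bounded coefficients, then they are generated by finitely many rules, which can be computed. In contrast, it is undecidable whether the full rank inequality is facet defining throughout such a class.

*Key words:* stable set polytope, graph composition, $t$-perfect graphs, rank-perfect graphs, treewidth.

## 1. Introduction

Let $G=(V,E)$ be a graph. A set of nodes is *stable* if no two of them are adjacent, and the incidence vectors of the stable sets are the vertices of the *stable set polytope* $STAB(G)$. A linear description of this polytope turns the maximum weight stable set problem into a linear program.

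Following Grötschel, Lovász and Schrijver [18], fix a family $\mathcal L$ of valid inequalities and call $G$ *$\mathcal L$-perfect* if these inequalities, together with nonnegativity, describe $STAB(G)$. Edge and odd cycle inequalities give the $t$-perfect graphs [8]. Clique and odd hole inequalities give the $h$-perfect graphs, and rank inequalities give the rank-perfect graphs [26]. One of the two basic questions recalled by Galluccio, Gentile and Ventura [15] is to determine the $\mathcal L$-perfect graphs.

The usual tool is composition. Chvátal [8] treated clique cutsets and substitution. Barahona and Mahjoub [1] treated cutsets of two nodes and deduced a description for the graphs with no 4-wheel minor [2]. The gear composition of [15] replaces a simplicial edge $e$ of a graph $H$ by a fixed graph on eight nodes. For the family $\mathcal G$ defined there, the new graph is $\mathcal G$-perfect as soon as two test graphs are, namely $H$ and the graph $H^e$ obtained by subdividing $e$. This was extended to strips [13] and to 2-clique-bonds [16], and it led to a description for the claw-free graphs with stability number at least four and no 1-join [17].

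These results depend on the cut being very narrow. If one side is attached along two cliques, its optimum takes four values, according to which cliques are blocked. Modulo affine functions one number remains, and up to scaling only its sign matters. This is why two test graphs suffice. With $k$ cliques, $2^k-k-1$ numbers remain, and for $k\ge3$ they can point in infinitely many directions.

For wider cuts, extended formulations are available; see Conforti, Gerards and Pashkovich [9] and Kolman, Koutecký and Tiwary [21]. They do not say which inequalities survive the projection to the original space. On the algorithmic side, $t$-perfection can be tested in polynomial time for claw-free graphs [7], but we know of no earlier polynomial test of $t$-perfection or rank-perfection for graphs of bounded treewidth.

Here we prove that a finite amount of information about each side of a cut still decides $\mathcal L$-perfection, for every $k$ (Theorem 3.1). The theorem applies to the *definable* families of Section 2, which include all the inequalities with integer coefficients at most $c$. For families whose definition refers to maximum weight stable sets, the composition must be *thin*: no large induced complete bipartite graph may cross a cut. This is automatic for node cutsets, for attachments along cliques and for claw-free graphs. We obtain three consequences.

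1. Up to their effect on $\mathcal L$-perfection, only finitely many graphs can be attached along $k$ cliques. Neither the attached graph nor the host graph is otherwise restricted (Corollary 4.1).
2. For every definable $\mathcal L$, the $\mathcal L$-perfect graphs of bounded treewidth can be recognized in linear time. The $t$-perfect and $h$-perfect graphs of bounded clique-width can be recognized in cubic time (Corollary 4.2).
3. For a class generated by a finite grammar of thin compositions, it is decidable whether a definable family is a complete description. If the facets of the class have bounded coefficients, an algorithm finds finitely many rules that generate exactly these facets, without being given any candidate inequalities (Theorem 4.4).

Proving that a system is complete is usually considered harder than proving that its inequalities are facet defining. For these classes the opposite is true, since the second problem is undecidable (Theorem 4.5).

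The proof therefore avoids computing dimensions. It tests completeness by a condition on inclusions between faces. That completeness can be read from incidences was shown, by homology, by Joswig and Ziegler [20]. The diamond property and the connectivity of flags were used in a related way by Dobbins [12], and lattices without three-element intervals appear in Björner [3]. We combine this test with the method of types of Feferman and Vaught [14], which underlies the theorems of Courcelle [10] and of Courcelle, Makowsky and Rotics [11]. Those theorems do not apply directly, because the definition of $\mathcal L$-perfection quantifies over real vectors. Our truncation of optimal values is in the spirit of finite integer index [5].

The numbers of types that we obtain are very large, so the results do not replace explicit descriptions such as that of [15].

Section 2 defines the compositions and the families of inequalities. Section 3 proves the composition theorem, and Section 4 derives its consequences.

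Graphs are finite, simple and nonempty. We write $[k]=\{1,\dots,k\}$, $x^S$ for the incidence vector of $S$, and $\pi(S)=\sum_{v\in S}\pi_v$. The maximum of $\pi(S)$ over the stable sets is $\alpha(G,\pi)$. A stable set is a *root* of a valid inequality if it satisfies it with equality. We identify a face of $STAB(G)$ with the family of stable sets lying on it. For $\pi\ge0$, "the inequality $\pi$" means $\pi^Tx\le\alpha(G,\pi)$.

A *family* $\mathcal L$ assigns to each graph a finite set of valid inequalities, and it always includes the nonnegativity inequalities. The family $\mathcal R_c$ consists of these and of all the inequalities $\pi\in\{0,\dots,c\}^V$. Thus the $\mathcal R_1$-perfect graphs are the rank-perfect graphs.

Let $\pi^Tx\le\pi_0$ be facet defining for $STAB(G[W])$, and let $v\notin W$. *Lifting* $v$ means giving it the coefficient
$$\pi_v=\pi_0-\max\{\pi(S): S\subseteq W\setminus N(v),\ S\text{ stable}\}.\tag{1}$$
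Lifting all the remaining nodes in some order produces a *sequential lifting* [23].

## 2. Compositions and definable inequalities

The following operations are a variant of those of Wanke [27].

**Definition 2.1.** *A $k$-graph is a graph with $k$ distinguished node sets $P_1,\dots,P_k$, called ports. Ports may overlap or be empty. A $k$-operation is a triple $\omega=(J,\sigma_1,\sigma_2)$, where $J\subseteq[k]^2$ and $\sigma_1,\sigma_2$ map $[k]$ to subsets of $[k]$.*

*Let $G_1,G_2$ be disjoint $k$-graphs with ports $P^1_i$ and $P^2_i$. The $k$-graph $G_1\,\omega\,G_2$ is their union together with all edges between $P^1_i$ and $P^2_j$, for $(i,j)\in J$. Its ports are*
$$P_i=\bigcup_{j\in\sigma_1(i)}P^1_j\ \cup\bigcup_{j\in\sigma_2(i)}P^2_j .$$

**Definition 2.2.** *A $k$-expression $T$ is either an arbitrary $k$-graph, called a piece, or a term $T_1\,\omega\,T_2$, where $T_1,T_2$ are $k$-expressions on disjoint node sets. Its value is the $k$-graph $G(T)$, with node set $V(T)$.*

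*The expression $T$ is thin if, for each subexpression $T'$, the graph $G(T)$ has no induced $K_{k+1,k+1}$ with one side in $V(T')$ and the other side outside $V(T')$.*

We count $T$ and its pieces among the subexpressions of $T$. Each $G(T')$ is an induced subgraph of $G(T)$, and subexpressions of thin expressions are thin.

**Example 2.1.** Let $v_1v_2$ be a simplicial edge of $H$. Give $H\setminus\{v_1,v_2\}$ the ports $N(v_1)\setminus\{v_2\}$ and $N(v_2)\setminus\{v_1\}$. Give the gear of [15] the ports $\{b_1,d_1\}$ and $\{b_2,d_2\}$. The gear composition is then a 2-operation with $J=\{(1,1),(2,2)\}$. Replacing the gear by an edge gives $H$, and replacing it by a path on three nodes gives $H^e$.

More generally, an expression $H\,\omega\,B$ with two pieces is thin whenever the ports of $B$ are cliques. This covers a cutset of $k$ nodes: put the cutset in $B$ and make each of its nodes a port. □

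The *trace* of a node set $S$ on $T'$ is the set of indices $i$ such that $S$ meets the port $P_i$ of $G(T')$. For $T=T_1\,\omega\,T_2$, a pair $(I_1,I_2)$ of subsets of $[k]$ is *compatible* if $(I_1\times I_2)\cap J=\emptyset$. A set is stable in $G(T)$ if and only if its two parts are stable and have compatible traces. These two traces also determine its trace on $T$.

**Proposition 2.3.** *Let $T'$ be a subexpression of $T$, and let $V'=V(T')$.*

*(i) For every node $v\notin V'$, the set $N(v)\cap V'$ is a union of ports of $G(T')$.*

*(ii) If $R$ and $S$ lie on a face of $STAB(G(T))$ and have the same trace on $T'$, then $(R\cap V')\cup(S\setminus V')$ lies on that face.*

*Proof.* (i) Let $T_1\,\omega\,T_2$ be the smallest subexpression containing both $T'$ and $v$, with $T'$ inside $T_1$, say. Then $N(v)\cap V(T_1)$ is a union of ports of $G(T_1)$. By induction along the expression, each of these ports meets $V'$ in a union of ports of $G(T')$.

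(ii) By (i), both $(R\cap V')\cup(S\setminus V')$ and $(S\cap V')\cup(R\setminus V')$ are stable. Their incidence vectors add up to $x^R+x^S$, so both lie on the face. ∎

We describe families of inequalities by formulas whose variables range over node sets. There are three kinds of atomic formulas:

- $X\subseteq Y$;
- $\mathrm{adj}(X,Y)$, which says that some edge joins a node of $X$ to a node of $Y$;
- $\mathrm{Max}(S;X_1,\dots,X_r)$, which says that $S$ is a stable set of maximum weight for $x^{X_1}+\dots+x^{X_r}$.

*Formulas* are built from these with Boolean connectives and quantifiers. A formula is *plain* if it does not use Max. Since singletons can be defined from inclusion, the plain formulas are those of the usual monadic second-order logic of graphs.

**Definition 2.4.** *A pair of formulas $\psi(\bar Z)$, $\rho(\bar Z,S)$ defines a set of inequalities if, in every graph, the root sets of these inequalities are exactly the families*
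$$\{S\text{ stable}:\rho(\bar Z,S)\},\qquad\text{where the tuple $\bar Z$ satisfies }\psi .$$
*A family $\mathcal L$ is definable if it is a union of finitely many sets defined in this way. It is plainly definable if all the formulas can be chosen plain.*

The definition concerns only the roots. It bounds neither the size of the supports nor the coefficients.

**Example 2.2.** The following inequalities are plainly definable.

- The inequality $x_v\ge0$. Its roots are the stable sets avoiding $v$.
- The inequality of a clique $Z$. Its roots are the stable sets meeting $Z$.
- The inequality of a chordless odd cycle $Z$, that is, of a set inducing a connected, 2-regular, nonbipartite graph. A stable set $S$ is a root when exactly one edge of the cycle has no end in $S$.
- The odd wheel inequality $x(Z)+\frac{|Z|-1}2x_h\le\frac{|Z|-1}2$. Its roots are the stable sets containing $h$ and the roots of the rim $Z$.

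So $t$-perfection and $h$-perfection come from plainly definable families.

The family $\mathcal R_c$ is definable: write $\pi=x^{Z_1}+\dots+x^{Z_c}$ and take $\rho=\mathrm{Max}(S;\bar Z)$. With this encoding, formulas can quantify over $\pi\in\{0,\dots,c\}^V$, test whether $\pi_v=j$, and refer to the roots of $\pi$. Any subfamily of $\mathcal R_c$ selected by a formula is definable too. □

**Lemma 2.5.** *There is a formula $\mathrm{Fac}_c(\pi,U)$ with the following property. Let $G$ be $\mathcal R_c$-perfect, and let $\pi\in\{0,\dots,c\}^V$ have its support in $U$. Then $\mathrm{Fac}_c(\pi,U)$ holds if and only if $\pi$ is facet defining for $STAB(G[U])$.*

*Proof.* Consider only roots contained in $U$. The formula says that:

- $\pi\neq0$;
- every node of $U$ belongs to a root of $\pi$;
- no nonzero $\beta\in\{0,\dots,c\}^V$ with support in $U$ has a root set properly containing that of $\pi$.

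Setting to zero the variables outside $U$ shows that $G[U]$ is $\mathcal R_c$-perfect. A nonzero $\pi$ defines a proper face that does not contain the empty stable set. The last two conditions say that no facet of $STAB(G[U])$ properly contains this face, which means that the face is a facet. ∎

The descriptions considered in [15] include sequential liftings. In graphs without large induced stars, these can be handled as well.

**Proposition 2.6.** *Let $\psi$ be a formula on vectors in $\{0,\dots,c\}^V$. Call $\pi$ a seed if it satisfies $\psi$ and is facet defining for the subgraph induced by its support. Let $\mathcal L$ be the family of the sequential liftings of seeds. For every $t\ge2$ there is a definable family $\mathcal L'$ such that a graph with no induced $K_{1,t}$ is $\mathcal L$-perfect if and only if it is $\mathcal L'$-perfect.*

*Proof.* A root of a seed contains fewer than $t$ neighbours of any node. Hence the coefficients (1) are integers between $0$ and $(t-1)c$, and $\mathcal L\subseteq\mathcal R_{tc}$ on the graphs considered.

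Let $\pi\in\{0,\dots,tc\}^V$, and suppose that its restriction to $U$ is a seed with support $U$. We claim that $\pi$ is a sequential lifting of this seed if and only if

(a) some root of $\pi$ is contained in $U$, and

(b) for each $W$ with $U\subseteq W\subsetneq V$, some root of $\pi$ has exactly one node outside $W$.

A sequential lifting satisfies (a). It also satisfies (b): let $v$ be the first lifted node outside $W$, and add $v$ to a set attaining the maximum in (1). Conversely, (a) shows that $\pi$ and the seed have the same right-hand side. Starting from $W=U$, condition (b) supplies the nodes one at a time. For each of them, validity gives "$\le$" in (1), and the root gives "$\ge$". This proves the claim.

Define $\mathcal L'\subseteq\mathcal R_{tc}$ by the existence of such a set $U$, using $\mathrm{Fac}_{tc}$ in place of "facet defining". A graph that is $\mathcal L$-perfect or $\mathcal L'$-perfect is $\mathcal R_{tc}$-perfect. On such a graph the two families coincide, by Lemma 2.5. ∎

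For claw-free graphs this applies, with $c=2$, to seeds of the three shapes listed in Conjecture 4.1 of [15]: rank inequalities, 5-wheel inequalities, and inequalities with coefficient 2 on the pairs of hubs of some gears and coefficient 1 on the rest of the support. We do not claim that the recursively defined family $\mathcal G$ itself is definable.

## 3. Composition of polyhedra

A property of $k$-expressions is *finite-state* on a set $\mathcal T$ of expressions if there are

- a finite set $Q$ and a subset $Q^+\subseteq Q$,
- a map $\tau$ from the set of all $k$-graphs to $Q$, and
- a map $f_\omega:Q\times Q\to Q$ for each $k$-operation $\omega$,

such that the following holds. Extend $\tau$ to expressions by
$$\tau(T_1\,\omega\,T_2)=f_\omega(\tau(T_1),\tau(T_2)).$$
Then $T\in\mathcal T$ has the property if and only if $\tau(T)\in Q^+$. The same definition applies to expressions with node weights, where $\tau$ is now defined on weighted $k$-graphs.

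Our main result is the following.

**Theorem 3.1.** *Let $k$ and $c$ be positive integers.*

*(a) If $\mathcal L$ is plainly definable, then the property "$G(T)$ is $\mathcal L$-perfect" is finite-state on all $k$-expressions.*

*(b) If $\mathcal L$ is definable, then this property is finite-state on the thin $k$-expressions.*

*(c) For weights $\pi\in\{0,\dots,c\}^{V(T)}$, the property "$G(T)$ is $\mathcal R_c$-perfect and $\pi$ is facet defining for $STAB(G(T))$" is finite-state on the thin $k$-expressions.*

*In each case $Q$, $Q^+$, the maps $f_\omega$ and the value of $\tau$ on any given piece can be computed from $k$ and the formulas for $\mathcal L$ (from $k$ and $c$ in case (c)).*

The proof has three steps, one in each of the following subsections.

1) We characterize $\mathcal L$-perfection by inclusions between intersections of root sets (Theorem 3.2).

2) We show that faces and maximum weight stable sets can be assembled along an expression by passing a bounded amount of information across each cut (Lemmas 3.4 and 3.6).

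3) We show that every statement quantifying over these objects is finite-state (Proposition 3.7), and we write the characterization of step 1 as such a statement.

### 3.1. A test for completeness

Let $\mathcal F_{\mathcal L}(G)$ consist of the empty face and of all the intersections of root sets of inequalities in $\mathcal L$. The intersection of no root sets is the whole polytope. Every member of $\mathcal F_{\mathcal L}(G)$ is a face of $STAB(G)$.

We use two standard facts about a polytope of dimension $n$; see [28].

The first is the *diamond property*. If $\mathcal A\subset\mathcal C$ are faces whose dimensions differ by two, then exactly two faces lie strictly between them. Here the empty face has dimension $-1$.

The second concerns *flags*, that is, chains of faces of dimensions $-1,0,\dots,n$. Two flags are *adjacent* if they differ in exactly one face, and any two flags are joined by a sequence of adjacent flags. Indeed, the flags through one facet are connected, by induction on $n$. Two facets sharing a ridge lie in adjacent flags, and the graph of facets and ridges is connected.

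**Theorem 3.2.** *For any family $\mathcal L$, a graph $G$ is $\mathcal L$-perfect if and only if there are no $\mathcal A\subset\mathcal C$ in $\mathcal F_{\mathcal L}(G)$ with exactly one member of $\mathcal F_{\mathcal L}(G)$ strictly between them.*

*Proof.* Suppose that $G$ is $\mathcal L$-perfect. Every facet is then a root set, so $\mathcal F_{\mathcal L}(G)$ contains all the faces. Any chain $\mathcal A\subsetneq\mathcal B\subsetneq\mathcal C$ extends to a flag. The diamond property, applied to the two neighbours of $\mathcal B$ in this flag, gives a second face strictly between $\mathcal A$ and $\mathcal C$.

Conversely, assume the condition, and let $V=\{v_1,\dots,v_n\}$. For $0\le i\le n$, the stable sets contained in $\{v_1,\dots,v_i\}$ form a face of dimension $i$. This face is an intersection of root sets of nonnegativity inequalities. So $\mathcal F_{\mathcal L}(G)$ contains a whole flag.

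Let $(\mathcal A_{-1},\dots,\mathcal A_n)$ be any flag contained in $\mathcal F_{\mathcal L}(G)$, and let $0\le i<n$. By assumption, some member other than $\mathcal A_i$ lies strictly between $\mathcal A_{i-1}$ and $\mathcal A_{i+1}$. It must be the other face of that diamond. Hence every adjacent flag is contained in $\mathcal F_{\mathcal L}(G)$, and by connectivity so is every flag.

In particular, each facet is an intersection of root sets. One of these root sets is a proper face, and therefore equals the facet. Since $STAB(G)$ is full dimensional, $G$ is $\mathcal L$-perfect. ∎

**Example 3.1.** Let $G$ be the 5-hole $(1,2,3,4,5)$, and let $\mathcal L$ consist of the nonnegativity and edge inequalities. Let $\mathcal C$ be the root set of $x_1+x_2\le1$. Its intersection with the root set of $x_3+x_4\le1$ is $\mathcal A=\{\{1,3\},\{1,4\},\{2,4\}\}$. The two faces between them are $\mathcal A\cup\{\{1\},\{2\}\}$ and $\mathcal A\cup\{\{2,5\}\}$. Only the first belongs to $\mathcal F_{\mathcal L}(G)$. The second lies on the missing odd hole facet. □

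### 3.2. Faces and roots along an expression

We do not try to decide which families of stable sets are faces. We work with a larger collection of families that is easy to compose.

**Definition 3.3.** *A bundle of a piece is any family of its stable sets. A bundle of $T=T_1\,\omega\,T_2$ is any family of the form*
$$\mathcal A_1\times_M\mathcal A_2=\{S_1\cup S_2:\ S_1\in\mathcal A_1,\ S_2\in\mathcal A_2,\ \text{the pair of their traces is in }M\},$$
*where $\mathcal A_i$ is a bundle of $T_i$ and $M$ is a set of compatible pairs.*

The members of a bundle are stable, and the number of choices for $M$ is bounded in terms of $k$.

**Lemma 3.4.** *Every face of $STAB(G(T))$ is a bundle of $T$.*

*Proof.* We prove by induction that a family $\mathcal A$ of stable sets is a bundle whenever it is closed under the exchanges of Proposition 2.3(ii). This is clear for a piece.

Let $T=T_1\,\omega\,T_2$. Put $\mathcal A_i=\{S\cap V(T_i):S\in\mathcal A\}$, and let $M$ be the set of pairs of traces of the members of $\mathcal A$. Each $\mathcal A_i$ is closed under the exchanges of $T_i$, so it is a bundle. Clearly $\mathcal A\subseteq\mathcal A_1\times_M\mathcal A_2$.

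Now let $S_1\cup S_2\in\mathcal A_1\times_M\mathcal A_2$, and choose $R\in\mathcal A$ with the same pair of traces. An exchange at $T_1$ gives $S_1\cup(R\cap V(T_2))\in\mathcal A$. A second exchange, at $T_2$, gives $S_1\cup S_2\in\mathcal A$. ∎

We turn to the predicate Max. Fix $\pi\in\{0,\dots,c\}^{V(T)}$ and put $D=k^2c$. The *deficiency* of a stable set $S$ at a subexpression $T'$ is
$$\alpha(G(T'),\pi)-\pi(S\cap V(T')).$$

**Lemma 3.5.** *If $T$ is thin, then a maximum weight stable set of $G(T)$ has deficiency at most $D$ at every subexpression.*

*Proof.* Let $S$ be such a set, let $R$ be a maximum weight stable set of $G(T')$, and put $S'=S\setminus V(T')$. For each port $P_i$ of $G(T')$, let $N_i$ be the set of nodes outside $V(T')$ that are adjacent to all of $P_i$.

By Proposition 2.3(i), each edge between $R$ and $S'$ joins $R\cap P_i$ to $S'\cap N_i$ for some $i$. These two sets induce a complete bipartite graph, so the smaller one has at most $k$ nodes. Delete the smaller one for each $i$. What remains of $R\cup S'$ is stable. Hence $\pi(S)\ge\pi(R)+\pi(S')-k^2c$, as claimed. ∎

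Write $\langle z\rangle=z$ if $z\le D$, and $\langle z\rangle=\infty$ otherwise. We define by recursion a value $\delta_T(\pi,S)\in\{0,\dots,D,\infty\}$ for every node set $S$, and we put
$$\mu_T(\pi,I)=\min\{\delta_T(\pi,S): S\text{ has trace }I\text{ on }T\},$$
where an empty minimum is $\infty$.

For a piece, let $\delta_T(\pi,S)=\langle\alpha(G(T),\pi)-\pi(S)\rangle$ if $S$ is stable, and $\infty$ otherwise.

For $T=T_1\,\omega\,T_2$, write $S_i=S\cap V(T_i)$ and let
$$\varepsilon=\min\{\mu_{T_1}(\pi,I_1)+\mu_{T_2}(\pi,I_2):(I_1,I_2)\text{ compatible}\}.\tag{2}$$
If the traces of $S_1,S_2$ are compatible and both values $\delta_{T_i}(\pi,S_i)$ are finite, set
$$\delta_T(\pi,S)=\langle\delta_{T_1}(\pi,S_1)+\delta_{T_2}(\pi,S_2)-\varepsilon\rangle.\tag{3}$$
Otherwise set $\delta_T(\pi,S)=\infty$. Since $\langle\cdot\rangle$ is monotone,
$$\mu_T(\pi,I)=\min\,\langle\mu_{T_1}(\pi,I_1)+\mu_{T_2}(\pi,I_2)-\varepsilon\rangle,\tag{4}$$
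where the minimum is over the compatible pairs that produce the trace $I$ and have both terms finite.

**Lemma 3.6.** *If $T$ is thin, then $S$ is a maximum weight stable set of $G(T)$ if and only if $\delta_T(\pi,S)=0$.*

*Proof.* We show by induction that $\delta_T(\pi,S)$ is finite exactly when $S$ is stable and has deficiency at most $D$ at every subexpression, and that it then equals the deficiency of $S$ at $T$. Together with Lemma 3.5, this gives the statement.

The assertion holds for pieces. Let $T=T_1\,\omega\,T_2$, and let $\alpha,\alpha_1,\alpha_2$ be the optimal values in the three graphs. If $S$ is stable and both terms in (3) are finite, then by induction their sum is $\alpha_1+\alpha_2-\pi(S)$. By Lemma 3.5, both terms are finite when $S$ has maximum weight. Hence $\varepsilon=\alpha_1+\alpha_2-\alpha$, and (3) equals $\langle\alpha-\pi(S)\rangle$. The assertion follows. ∎

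### 3.3. The type of an expression

An *extended formula* may also use variables $\mathcal A$ for bundles, quantifiers over them, and atomic formulas $X\in\mathcal A$. It is interpreted in an expression $T$, with bundle variables ranging over the bundles of $T$.

**Proposition 3.7.** *Let $\Theta$ be an extended formula without free bundle variables. The truth of $\Theta$ is finite-state on the thin $k$-expressions, where each piece carries its part of the sets assigned to the free variables. If $\Theta$ does not use* Max, *this holds on all $k$-expressions. All the data are computable from $k$ and $\Theta$.*

*Proof.* Choose $c$ so that $r\le c$ for every $\mathrm{Max}(S;X_1,\dots,X_r)$ occurring in $\Theta$. Let $\bar u$ be a tuple of node sets and bundles of $T$. Its *record* lists:

- the truth values of $X\subseteq Y$, $\mathrm{adj}(X,Y)$ and $X\in\mathcal A$, for all entries $X,Y,\mathcal A$ of $\bar u$;
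- the trace on $T$ of each node set of $\bar u$;
- the values $\delta_T(\pi,X)$ and $\mu_T(\pi,I)$, for each node set $X$ of $\bar u$, each $I\subseteq[k]$, and each sum $\pi$ of at most $c$ incidence vectors of node sets of $\bar u$, with repetitions allowed.

The items are indexed by positions in the tuple. So, for tuples of a given length, there are finitely many possible records.

Let $T=T_1\,\omega\,T_2$. Say that $\bar u$ is *assembled* from $\bar u_1,\bar u_2$ by the list $\bar M$ if each node set of $\bar u$ is the union of the corresponding entries, and each bundle is the product $\times_M$ of the corresponding entries, with $M$ taken from $\bar M$. In that case the record of $\bar u$ is computable from $\omega$, $\bar M$ and the records of $\bar u_1,\bar u_2$. Indeed:

- inclusion is checked on each side;
- adjacency is checked on each side and, across the cut, from $J$ and the traces;
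- membership in a bundle is given by Definition 3.3;
- traces are obtained from $\sigma_1,\sigma_2$;
- the numerical values are given by (2), (3) and (4).

Let $\mathrm{tp}_0(T,\bar u)$ be the record of $\bar u$. Let $\mathrm{tp}_{q+1}(T,\bar u)$ consist of this record and of the two sets
$$\{\mathrm{tp}_q(T,\bar uX):X\subseteq V(T)\},\qquad\{\mathrm{tp}_q(T,\bar u\mathcal A):\mathcal A\text{ a bundle of }T\}.\tag{5}$$
For given $q$ and a given length of the tuple, these *types* range over a finite set that can be listed. We do not need to know which elements of this set actually occur.

We claim that there are computable maps $F_q$ such that
$$\mathrm{tp}_q(T,\bar u)=F_q\big(\omega,\bar M,\mathrm{tp}_q(T_1,\bar u_1),\mathrm{tp}_q(T_2,\bar u_2)\big)\tag{6}$$
whenever $\bar u$ is assembled from $\bar u_1,\bar u_2$ by $\bar M$. We have just constructed $F_0$; on inconsistent records for which the rules give no admissible value, we let it take a default value.

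Suppose that $F_q$ is known. The node sets of $T$ are the unions $X_1\cup X_2$, with $X_1$ and $X_2$ chosen independently. So the first set in (5) consists of all the values $F_q(\omega,\bar M,t_1,t_2)$, where $t_i$ runs through the first set for $(T_i,\bar u_i)$. Similarly, the bundles of $T$ are the families $\mathcal A_1\times_M\mathcal A_2$, with $\mathcal A_1$, $\mathcal A_2$ and $M$ chosen independently. So the second set in (5) consists of all the values $F_q(\omega,\bar MM,t_1,t_2)$, where $M$ is any set of compatible pairs and $t_i$ runs through the second set for $(T_i,\bar u_i)$. This defines $F_{q+1}$ and proves (6).

The record determines the truth of every atomic formula. For Max this is Lemma 3.6, which is the only place where thinness is used. A quantifier is evaluated by running through one of the sets (5). Hence $\mathrm{tp}_q(T,\bar u)$ determines, computably, the truth of every extended formula of quantifier depth at most $q$.

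Now let $q$ be the quantifier depth of $\Theta$, and let $\bar u$ be the tuple of its free sets. Take $\tau=\mathrm{tp}_q$, which is computed on a piece by enumeration. Take $f_\omega$ from (6), with $\bar M$ empty, and let $Q^+$ be the set of types on which $\Theta$ evaluates to true. ∎

*Proof of Theorem 3.1.* Let $(\psi_j,\rho_j)$ be the finitely many pairs defining $\mathcal L$, including the pair for nonnegativity. Let $\mathrm{Cl}(\mathcal A)$ say that $\mathcal A$ is empty, or that for every stable set $S$,
$$S\in\mathcal A\iff\bigwedge_j\forall\bar Z\,\Big[\big(\psi_j(\bar Z)\wedge\forall R\,(R\in\mathcal A\to\rho_j(\bar Z,R))\big)\to\rho_j(\bar Z,S)\Big].$$
The second alternative says that $\mathcal A$ is the intersection of all the root sets containing it. So a bundle satisfies Cl exactly when it belongs to $\mathcal F_{\mathcal L}(G(T))$. By Lemma 3.4, every member of $\mathcal F_{\mathcal L}(G(T))$ is a bundle. Quantifying over the bundles that satisfy Cl is therefore the same as quantifying over $\mathcal F_{\mathcal L}(G(T))$.

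Inclusion between bundles is expressed with one quantifier over node sets. Hence the condition of Theorem 3.2 is an extended sentence $\Theta_{\mathcal L}$, which holds in $T$ if and only if $G(T)$ is $\mathcal L$-perfect. It uses Max only if the formulas for $\mathcal L$ do. Proposition 3.7 now gives (a) and (b).

For (c), encode $\pi$ by the sets $\{v:\pi_v\ge j\}$, $j\in[c]$. Apply Proposition 3.7 to $\Theta_{\mathcal R_c}\wedge\mathrm{Fac}_c(\pi,V)$, and use Lemma 2.5. ∎

## 4. $\mathcal L$-perfect graphs

We first consider a single composition. In [15, Corollary 4.3], the $\mathcal G$-perfection of a geared graph is deduced from that of the two graphs $H$ and $H^e$. For definable families, finitely many test graphs suffice for any number of cliques, and one list serves all attached graphs.

**Corollary 4.1.** *Let $\mathcal L$ be definable and let $k\ge1$. There is a finite list $B_1,\dots,B_N$ of $k$-graphs whose ports are cliques, with the following property. For every $k$-graph $B$ whose ports are cliques there is an index $i$ such that, for every $k$-graph $H$ and every $k$-operation $\omega$,*
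$$H\,\omega\,B\text{ is $\mathcal L$-perfect}\iff H\,\omega\,B_i\text{ is $\mathcal L$-perfect}.$$
*If $\mathcal L$ is plainly definable, the same holds with arbitrary ports throughout.*

*Proof.* Choose one representative for each value that $\tau$ takes on the $k$-graphs in question. When their ports are cliques, both expressions are thin by Example 2.1. Now apply Theorem 3.1. ∎

The proof gives a computable bound on $N$, but it does not compute the list.

**Corollary 4.2.** *Let $\mathcal L$ be definable and let $r$ be fixed.*

*(a) On graphs of treewidth at most $r$, $\mathcal L$-perfection can be decided in linear time.*

*(b) On graphs of clique-width at most $r$, it can be decided in time $O(|V|^3)$, provided that $\mathcal L$ is plainly definable or the graphs have no induced $K_{r,r}$.*

*Proof.* It suffices to find a $k$-expression with one-node pieces, for a fixed $k$, that is thin where necessary. Then $\tau$ is evaluated with one table lookup per operation.

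(a) A tree decomposition of width $r$ can be found in linear time [4]. Put it in the usual form, in which the root and leaf bags are empty and each other step introduces a node, forgets a node, or joins two equal bags. Colour the nodes with $k=r+1$ colours so that the nodes of each bag have distinct colours.

With each bag associate the graph induced by the nodes already forgotten below it. Its port $P_i$ is the set of neighbours of the node of colour $i$ in the bag, and is empty if there is no such node. Introducing a node changes nothing. A join is a disjoint union in which corresponding ports are merged. Forgetting a node $v$ of colour $i$ adds a one-node piece: we join $v$ to $P_i$, empty $P_i$, and add $v$ to the ports of its neighbours in the bag. Omitting empty graphs, we obtain a $k$-expression. It is thin because $K_{k+1,k+1}$ has treewidth larger than $r$.

(b) Oum's algorithm [22] finds in cubic time a clique-width expression with a bounded number $k$ of labels, and we may assume that $k\ge r$. Creating each edge at the union where its two ends first meet turns it into a $k$-expression [19]. This expression is thin if the graph has no induced $K_{r,r}$. ∎

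Part (a) applies to $t$-perfect, $h$-perfect and rank-perfect graphs. It also applies to the question whether all the facets have coefficients at most $c$.

We next consider whole classes of graphs obtained by repeated composition.

**Definition 4.3.** *A grammar consists of an integer $k$, a finite set of symbols, some of which are initial, and finitely many rules. Each rule has the form $A\to H$, where $H$ is a $k$-graph, or $A\to A_1\,\omega\,A_2$. The grammar generates the values of the expressions derivable from its initial symbols. It is thin if all these expressions are thin. In a weighted grammar the pieces carry node weights.*

**Theorem 4.4.** *Let $\Gamma$ be a thin grammar.*

*(a) There is an algorithm that, given $\Gamma$ and a definable family $\mathcal L$, decides whether every graph generated by $\Gamma$ is $\mathcal L$-perfect. If not, it returns a counterexample. Thinness is not needed when $\mathcal L$ is plainly definable.*

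*(b) Suppose that, for some $c$, all the graphs generated by $\Gamma$ are $\mathcal R_c$-perfect. Then a weighted grammar generates exactly the pairs $(G,\pi)$ such that $\Gamma$ generates $G$ and $\pi\in\{0,\dots,c\}^V$ is facet defining for $STAB(G)$. The least such $c$ and the corresponding weighted grammar can be computed from $\Gamma$ alone.*

*Proof.* (a) Call a pair $(A,s)$ *reachable* if some expression $T$ derivable from $A$ has $\tau(T)=s$. A rule $A\to H$ makes $(A,\tau(H))$ reachable. A rule $A\to A_1\,\omega\,A_2$ makes $(A,f_\omega(s_1,s_2))$ reachable whenever $(A_1,s_1)$ and $(A_2,s_2)$ are. There are finitely many pairs, so iteration finds all the reachable ones, each with a witness. By Theorem 3.1, the answer is positive if and only if $s\in Q^+$ for every reachable pair $(A,s)$ with $A$ initial.

(b) Apply (a) to $\mathcal R_1,\mathcal R_2,\dots$ until the answer is positive. For the resulting $c$, take the data of Theorem 3.1(c). The new symbols are the pairs $(A,s)$ with $s\in Q$. Each rule $A\to H$ gives the rules
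$$(A,\tau(H,\pi))\to(H,\pi),\qquad\pi\in\{0,\dots,c\}^{V(H)},$$
and each rule $A\to A_1\,\omega\,A_2$ gives the rules
$$(A,f_\omega(s_1,s_2))\to(A_1,s_1)\,\omega\,(A_2,s_2),\qquad s_1,s_2\in Q.$$
The initial symbols are the pairs with $A$ initial and $s\in Q^+$. By induction, $(A,s)$ derives exactly the weighted expressions of type $s$ whose underlying expression is derivable from $A$. Theorem 3.1(c) completes the proof. ∎

Thus, in a class generated by a thin grammar, bounded coefficients force the facets to come from finitely many composition rules, as the geared inequalities do.

Theorem 4.4 covers every class defined by a plain sentence whose members have treewidth at most a given $r$. Indeed, apply Proposition 3.7 to the sentence with $k=r+1$, take the types as symbols, and use only one-node pieces. By the proof of Corollary 4.2(a), the resulting grammar is thin and generates the class. Examples are the classes defined by finitely many excluded minors, one of which is planar [25]. The $t$-perfection of series-parallel graphs, conjectured by Chvátal and proved by Boulala and Uhry [6], is one instance of the problem decided in (a).

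In Theorem 3.1(c), the requirement that the graph be $\mathcal R_c$-perfect cannot be removed. Otherwise the argument for Theorem 4.4(a) would contradict the next result, which is proved in Appendix A.

**Theorem 4.5.** *No algorithm decides, given a thin grammar generating only graphs of stability number three, whether $x(V)\le3$ is facet defining for all of them.*

We close with two questions. The search in Theorem 4.4(b) does not stop when the coefficients are unbounded. Is it decidable whether the facets of the graphs generated by a thin grammar have bounded coefficients? Second, is rank-perfection finite-state on all $k$-expressions, without thinness?

## A. Proof of Theorem 4.5

Consider a nonempty system of equations of the form $\xi+\eta+\zeta=0$ in real variables, where a variable may occur more than once in an equation. We first encode it in a graph $F$.

Take a node for each variable. For each equation take a new triangle, with one corner for each of its three terms. For each term, let $u$ be its corner and $v$ the node of its variable. Add two adjacent nodes $p,q$, both adjacent to $u$ and to $v$. Add also a copy of the complement of the 7-hole, consisting of $p$ and six new nodes.

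The triangles of $F$ are those of the equations, the triangles $upq$ and $vpq$, and those inside the 7-antiholes. There is no $K_4$. So the complement $G$ of $F$ has stability number three, and the roots of $x(V)\le3$ are the triangles of $F$. This inequality is facet defining if and only if the equations
$$y(\Delta)=0\qquad\text{for all triangles $\Delta$ of }F\tag{7}$$
have only the zero solution.

In a 7-antihole the triangles are the sets $\{i,i+2,i+4\}$, with indices modulo 7. Subtracting the equations for $i$ and $i+2$ gives $y_i=y_{i+6}$. So all seven values are equal, and hence zero. In particular $y_p=0$, and then $y_u=-y_q=y_v$. The solutions of (7) therefore correspond bijectively to those of the given system. Hence $x(V)\le3$ is facet defining if and only if that system has only the zero solution.

Now take an instance of Post's correspondence problem, consisting of pairs $(g_1,h_1),\dots,(g_s,h_s)$ of nonempty words over $\{1,2\}$. It is undecidable whether some nonempty sequence $i_1,\dots,i_m$ satisfies $g_{i_1}\cdots g_{i_m}=h_{i_1}\cdots h_{i_m}$ [24]. Let $\mathrm{val}(g)$ be the number with base 3 expansion $g$. Distinct words have distinct values. With a sequence $i_1,\dots,i_m$ associate the system
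$$\xi_0=\eta_0=0,\qquad \xi_m=\eta_m,$$
$$\xi_j=3^{|g_{i_j}|}\xi_{j-1}+\mathrm{val}(g_{i_j})\lambda,\qquad\eta_j=3^{|h_{i_j}|}\eta_{j-1}+\mathrm{val}(h_{i_j})\lambda\qquad(1\le j\le m).$$
All its variables are multiples of $\lambda$. It has a nonzero solution if and only if the two concatenations are equal.

This system can be written with three-term equations. Introduce a variable $o$ with $o+o+o=0$. Negation is expressed by $\xi+\xi'+o=0$, and a sum by one equation followed by a negation. So step $j$ becomes a block of equations that depends only on $i_j$, and its auxiliary variables are determined by the earlier ones. There are also a fixed initial block and a fixed final block.

In $F$, the new nodes of a block are adjacent to earlier nodes only among the four nodes of $\lambda$, $o$ and the current $\xi$ and $\eta$. Keep these four nodes as singleton ports, and put all the other earlier nodes in a fifth port. Give each node of the new block its own port. A single operation, depending only on the block, then adds it with the adjacencies required in $G$ and updates the five ports.

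So a grammar computable from the instance generates exactly the graphs $G$ of the nonempty sequences. It is thin, because $k\ge5$ and these graphs have stability number three. The inequality $x(V)\le3$ is facet defining for all of them if and only if the instance has no solution. ∎
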